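\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The optimal output rate of an exhaustive L\'evy storage process by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a store which is fed by a finite-mean subordinator other than a pure drift. The output stays closed until a stopping time with finite mean, at which the workload is positive and square integrable. An output rate, bounded by a given maximum, is then selected and kept until the store is empty, and the cycle starts again. Under a setup cost and linear holding and capacity costs, Jacobovic and Kella proved that the steady-state cost is minimized, among rates with a finite mean cycle length, by an explicit nondecreasing function of the workload at the moment of selection. We give a short, self-contained proof. Their two optimization phases are replaced by one identity, obtained by completing a square. The identity also shows that the optimal rate is almost surely unique and expresses the minimal cost through the zero of an explicit increasing function.
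\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2010):} 60K25, 90B22, 90C15, 90C32.

\section{Introduction}
Building on the storage model with intermittent output of \cite{kella1998}, Jacobovic and Kella \cite{JK} study a controller who selects one output rate for each on period. A high rate keeps the workload low, but it shortens the cycle, so that the setup cost is paid more often. Their main result is that the best rate is a nondecreasing function of the workload $V$ at the start of the on period. This function belongs to an explicit one-parameter family, along which the cost is unimodal, and the best parameter lies in an explicit interval. The input is assumed to be a finite-mean subordinator, the costs are linear, the rate is bounded and $EV^2<\infty$. Their formulas also require the input to have jumps and the cycle to have a finite mean.

The proof in \cite{JK} has two phases. The first fixes the mean cycle length and solves the resulting constrained problem by the general theory of \cite{JK2}. The second optimizes over the constraint level, using a change of variables formula for functions of bounded variation.

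In what follows, we prove the same result under the same assumptions without solving any constrained problem. For every real $\lambda$ and every admissible rate, completing a square gives
\[
\text{cost}=K_2+h\lambda+h\,\frac{\Delta_\lambda-\Phi(\lambda)}{\text{mean cycle length}}\,.
\]
Here $K_2$ and $h>0$ are constants, $\Phi$ is an increasing function which does not depend on the rate, and $\Delta_\lambda\geq0$ vanishes for exactly one rate. Taking $\lambda$ to be the zero of $\Phi$ gives the optimal rate, its uniqueness and the minimal cost at once. No result of \cite{JK,JK2,kella1998} is used. Beyond basic real analysis, we need only optional stopping, the strong Markov property and the strong law for L\'evy processes.

Section \ref{sec: model} computes the mean length of an on period and the mean area under the workload. Section \ref{sec: optimization} proves the main result, Theorem \ref{thm: main}, and recovers the first phase of \cite{JK} as a corollary. Section \ref{sec: example} works out a queueing example, and Section \ref{sec: partial} treats a controller who does not observe $V$. Theorem and equation numbers of \cite{JK} refer to its arXiv version.

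\subsection{Related literature}
The model, the form of the optimal rate and the change of variable \eqref{eq: X} are due to \cite{JK}, and we are not aware of another proof of their result. Minimizing a ratio by subtracting a multiple of its denominator is the parametric method of fractional programming, see Dinkelbach \cite{dinkelbach}. It has been applied to replacement models in \cite{aven,barros} and to general renewal systems in \cite[Section V]{neely}. Identity \eqref{eq: square} below is the quadratic case of the pointwise inequality in \cite[Lemma 1]{JK2}, with the remainder kept. What is added here is the observation that one number can serve both as the multiplier in that inequality and, up to an affine change, as Dinkelbach's parameter. This removes both phases. Section \ref{sec: model} is standard and is included for completeness. It follows the martingale argument of \cite{JK}, with the martingale of \cite{kella1992} replaced by its elementary unreflected case, and it reads both means directly from the transform.

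\section{Model setup}\label{sec: model}
Let $J$ be a subordinator with respect to a filtration $(\mathcal{F}_t)_{t\geq0}$ which satisfies the usual conditions. Write $Ee^{-\alpha J_t}=e^{-\eta(\alpha)t}$ and
\[
\eta(\alpha)=c\alpha+\int_{(0,\infty)}(1-e^{-\alpha x})\,\nu({\rm d}x)\,,\qquad
m\equiv\frac12\int_{(0,\infty)}x^2\,\nu({\rm d}x)\,,
\]
and assume that $\rho\equiv EJ_1<\infty$. In \cite{JK} the constant $m$ is written $\mu\rho$. For $x\geq0$, as $\alpha\downarrow0$,
\begin{equation}\label{eq: limits}
\frac{1-e^{-\alpha x}}{\alpha}\uparrow x\,,\qquad
\frac{\alpha x-1+e^{-\alpha x}}{\alpha^2}=\int_0^x(x-y)e^{-\alpha y}\,{\rm d}y\uparrow\frac{x^2}{2}\,.
\end{equation}
Hence $\eta(\alpha)/\alpha\uparrow\rho$ and $(\rho\alpha-\eta(\alpha))/\alpha^2\uparrow m$.

A cycle begins with an off period $[0,\tau)$, during which the workload is $J_t$. Here $\tau$ is a stopping time with $E\tau<\infty$ and $V\equiv J_\tau>0$ a.s. In particular $\rho>0$ and $E\tau>0$. At time $\tau$ an $\mathcal{F}_\tau$-measurable rate $R>\rho$ is selected. The filtration may be larger than that of $J$, so randomized rates are allowed. The on period lasts $T$ time units, where
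\[
Y_t\equiv J_{\tau+t}-Rt\,,\qquad T\equiv\inf\{t\geq0:Y_t\leq0\}\,,
\]
and $Y_t$ is the workload at time $\tau+t$. The cycles are independent and identically distributed.

\begin{theorem}\label{thm: transform}
For every $\alpha>0$,
\begin{equation}\label{eq: transform}
E\left[\int_0^Te^{-\alpha Y_t}\,{\rm d}t\,\bigg|\,\mathcal{F}_\tau\right]=\frac{1-e^{-\alpha V}}{\alpha R-\eta(\alpha)}\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
For constants $v,u\geq0$ put $L_t=v+J_t-ut$ and $\varphi=\alpha u-\eta(\alpha)$. Since $E(e^{-\alpha L_{t+w}}|\mathcal{F}_t)=e^{-\alpha L_t}e^{\varphi w}$ for $t,w\geq0$, the process $e^{-\alpha L_t}-\varphi\int_0^te^{-\alpha L_w}{\rm d}w$ is a martingale. Let $S$ be a finite stopping time with $L\geq0$ on $[0,S]$. Stopping at $S\wedge t$ and letting $t\to\infty$ (bounded and monotone convergence) gives
\begin{equation}\label{eq: stopped}
\varphi\,E\int_0^Se^{-\alpha L_t}\,{\rm d}t=Ee^{-\alpha L_S}-e^{-\alpha v}\,.
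\end{equation}
If $u>\rho$, then $\varphi>0$, and $S=\inf\{t:L_t\leq0\}$ is finite by the strong law. Moreover $L_S=0$, because $L$ has no downward jumps. By the strong Markov property, the conditional law of $Y$ given $\mathcal{F}_\tau$ is the law of $L$ with $(v,u)=(V,R)$. Thus \eqref{eq: transform} follows.
\end{proof}

\begin{corollary}\label{cor: means}
If $m<\infty$, then a.s.
\[
E(T|\mathcal{F}_\tau)=\frac{V}{R-\rho}\,,\qquad
E\left[\int_0^TY_t\,{\rm d}t\,\bigg|\,\mathcal{F}_\tau\right]=\frac{V^2}{2(R-\rho)}+\frac{mV}{(R-\rho)^2}\,.
\]
The first formula holds also when $m=\infty$.
\end{corollary}

\begin{proof}
Letting $\alpha\downarrow0$ in \eqref{eq: transform} gives the first formula. If $m<\infty$, the right side of \eqref{eq: transform} equals
\[
\frac{V-\alpha V^2/2+o(\alpha)}{R-\rho+\alpha m+o(\alpha)}
=\frac{V}{R-\rho}-\alpha\left[\frac{V^2}{2(R-\rho)}+\frac{mV}{(R-\rho)^2}\right]+o(\alpha)\,.
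\]
Subtract \eqref{eq: transform} from the first formula, divide by $\alpha$ and let $\alpha\downarrow0$, using \eqref{eq: limits} and monotone convergence.
\end{proof}

\begin{remark}\label{rem: finite}
\normalfont The condition $EV^2<\infty$ implies that both $m$ and $H\equiv E\int_0^\tau J_t\,{\rm d}t$ are finite. Indeed, \eqref{eq: stopped} with $v=u=0$ and $S=\tau$ reads $\eta(\alpha)E\int_0^\tau e^{-\alpha J_t}{\rm d}t=1-Ee^{-\alpha V}$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $EV=\rho E\tau$. Therefore
\[
\frac{\rho\alpha-\eta(\alpha)}{\alpha^2}E\tau+\frac{\eta(\alpha)}{\alpha}E\int_0^\tau\frac{1-e^{-\alpha J_t}}{\alpha}\,{\rm d}t=E\,\frac{\alpha V-1+e^{-\alpha V}}{\alpha^2}\,,
\]
and \eqref{eq: limits} yields $mE\tau+\rho H=EV^2/2$.
\end{remark}

\begin{remark}
\normalfont Theorem 1 of \cite{JK}, which is not needed below, also follows. When $ET<\infty$, the steady-state workload during on periods has the Laplace--Stieltjes transform $E\int_0^Te^{-\alpha Y_t}{\rm d}t/ET$. The right side of \eqref{eq: transform} factors as
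\[
\frac{V}{R-\rho}\cdot\frac{1-e^{-\alpha V}}{\alpha V}\cdot\sum_{n=0}^\infty\left(1-\frac{\rho}{R}\right)\left(\frac{\rho}{R}\right)^n\left(\frac{\eta(\alpha)}{\rho\alpha}\right)^n.
\]
So, once the law of $(V,R)$ is weighted by $V/(R-\rho)$, this workload is a uniform variable on $[0,V]$ plus a conditionally independent geometric sum of variables with transform $\eta(\alpha)/(\rho\alpha)$.
\end{remark}

\section{Optimization}\label{sec: optimization}
From now on we assume the following.
\begin{enumerate}
\item $EV^2<\infty$ and $J$ is not a pure drift. By Remark \ref{rem: finite}, $0<m<\infty$ and $H<\infty$.
\item Each cycle costs $K>0$. Holding workload $y$ costs $hy$ per unit of time, and running at rate $u$ costs $du$ per unit of time, where $h,d>0$.
\item There is a maximal rate $r\in(\rho,\infty)$. An $\mathcal{F}_\tau$-measurable rate $R$ is \emph{admissible} if $\rho<R\leq r$ a.s.\ and $ET<\infty$.
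\end{enumerate}
The steady-state cost of an admissible rate is
\[
C(R)\equiv\frac{K+hH+E\left[h\int_0^TY_t\,{\rm d}t+dRT\right]}{E\tau+ET}\in(0,\infty]\,.
\]
Put $s=1/(r-\rho)$ and
\begin{equation}\label{eq: X}
X\equiv V\left(\frac{1}{R-\rho}-s\right).
\end{equation}
This is a one-to-one correspondence between admissible rates and nonnegative, integrable, $\mathcal{F}_\tau$-measurable variables $X$. By Corollary \ref{cor: means}, the conditional means of $T$, $RT$ and $\int_0^TY_t\,{\rm d}t$ are, respectively,
\[
sV+X\,,\qquad V+\rho(sV+X)\,,\qquad\frac V2(sV+X)+\frac mV(sV+X)^2\,.
\]
Collecting terms,
\begin{equation}\label{eq: cost}
C(R)=\frac{K_1+K_2EX+hQ(X)}{K_3+EX}\,,\qquad Q(X)\equiv E\left[\frac{VX}{2}+\frac{mX^2}{V}\right],
\end{equation}
where, as in \cite{JK},
\begin{gather*}
K_1\equiv K+hH+(d+d\rho s+hms^2)EV+\frac{hs}{2}EV^2\,,\\
K_2\equiv d\rho+2hms\,,\qquad K_3\equiv E\tau+sEV\,.
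\end{gather*}
For $\lambda\in\mathbb{R}$, with $a^+=\max\{a,0\}$, define
\begin{align}
X_\lambda&\equiv\frac{V(\lambda-V/2)^+}{2m}\,,&
R_\lambda&\equiv\rho+\left[s+\frac{(\lambda-V/2)^+}{2m}\right]^{-1},\label{eq: rate}\\
\Psi(\lambda)&\equiv E\,\frac{V[(\lambda-V/2)^+]^2}{4m}\,,&
\Phi(\lambda)&\equiv K_3\lambda+\Psi(\lambda)-\frac{K_1-K_2K_3}{h}\,.\label{eq: Phi}
\end{align}
Thus $R_\lambda$ is the admissible rate which corresponds to $X_\lambda$, and it is a nondecreasing function of $V$. Finally, let
\[
G(\lambda)\equiv C(R_\lambda)\,,\qquad\lambda^*\equiv\frac{(K_1-K_2K_3)^+}{K_3h}\,.
\]

\begin{theorem}\label{thm: main}
Under Assumptions 1--3, $\Phi$ has exactly one real zero $\lambda_0$, and the following hold.
\begin{enumerate}
\item[(i)] $R_{\lambda_0}$ is the a.s.\ unique minimizer of $C$ over all admissible rates, and $C(R_{\lambda_0})=K_2+h\lambda_0$. In particular, the optimal rate is a nondecreasing deterministic function of $V$.
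\item[(ii)] On $[0,\infty)$ the function $G$ is Lipschitz, hence absolutely continuous. It is nonincreasing on $[0,\lambda_0^+]$ and nondecreasing on $[\lambda_0^+,\infty)$. Its minimizer $\lambda_0^+$ lies in $[0,\lambda^*]$, and $R_{\lambda_0^+}=R_{\lambda_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\Psi$ is finite, nondecreasing and, by dominated convergence, continuous. As $K_3>0$, $\Phi$ increases strictly and continuously from $-\infty$ to $\infty$, so it has exactly one zero.

(i) Completing the square gives, for every real $\lambda$,
\begin{equation}\label{eq: square}
\frac{VX}{2}+\frac{mX^2}{V}=\lambda X-\frac{V[(\lambda-V/2)^+]^2}{4m}
+\left\{\frac mV(X-X_\lambda)^2+\left(\frac V2-\lambda\right)^+X\right\}.
\end{equation}
Let $\Delta_\lambda(X)\in[0,\infty]$ be the expectation of the term in braces. It is zero if and only if $X=X_\lambda$ a.s. Taking expectations,
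\begin{equation}\label{eq: Q}
Q(X)=\lambda EX-\Psi(\lambda)+\Delta_\lambda(X)\,,
\end{equation}
and inserting this in \eqref{eq: cost},
\begin{equation}\label{eq: key}
C(R)=K_2+h\lambda+h\,\frac{\Delta_\lambda(X)-\Phi(\lambda)}{K_3+EX}\,.
\end{equation}
With $\lambda=\lambda_0$ this says that $C(R)\geq K_2+h\lambda_0$, with equality if and only if $R=R_{\lambda_0}$ a.s.

(ii) The function $D(\lambda)\equiv K_3+EX_\lambda\geq K_3$ is nondecreasing and Lipschitz, and $\Phi(\lambda)=\Phi(0)+\int_0^\lambda D(y)\,{\rm d}y$ for $\lambda\geq0$ by Tonelli's theorem. Taking $X=X_\lambda$ in \eqref{eq: key} gives $G(\lambda)=K_2+h\lambda-h\Phi(\lambda)/D(\lambda)$. Hence $G$ is locally Lipschitz, and by the quotient rule
\begin{equation}\label{eq: derivative}
G'=h\,\Phi\,D'/D^2\qquad\text{a.e.}
\end{equation}
So $G'\leq0$ a.e.\ to the left of $\lambda_0$ and $G'\geq0$ a.e.\ to its right. Moreover, $G'$ is bounded on $[0,\infty)$, because $|\Phi(\lambda)|\leq|\Phi(0)|+\lambda D(\lambda)$ there and $D(\lambda)/\lambda\to EV/(2m)>0$ as $\lambda\to\infty$. Finally, $\Psi\geq0$ gives $\Phi(\lambda^*)\geq0$, so that $\lambda_0\leq\lambda^*$, and $R_\lambda=r$ for all $\lambda\leq0$.
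\end{proof}

Part (i) gives the optimal rate of \cite{JK} and part (ii) contains Theorem 3 there. Their Theorem 2, the first phase, played no role above, but it follows from \eqref{eq: Q}, which holds for every nonnegative integrable $X$.

\begin{corollary}\label{cor: phase I}
Under Assumption 1, $\lambda\mapsto EX_\lambda$ is continuous, and for each $a>0$ there is a $\lambda_a>0$ with $EX_{\lambda_a}=a$. Set $\lambda_a=0$ when $a=0$. For $a\geq0$, $X_{\lambda_a}$ minimizes $Q(X)$ over all random variables $X\geq0$ with $EX=a$. The minimal value is
\[
f(a)=\max_{\lambda\geq0}\{\lambda a-\Psi(\lambda)\}=\frac{1}{4m}E\left[V\left(\lambda_a^2-\frac{V^2}{4}\right)^+\right],
\]
and $f$ is finite, convex, nondecreasing and continuous on $[0,\infty)$.
\end{corollary}

\begin{proof}
$EX_\lambda$ is Lipschitz in $\lambda$, vanishes at $0$ and tends to infinity, so $\lambda_a$ exists. If $EX=a$, then \eqref{eq: Q} gives $Q(X)\geq\lambda a-\Psi(\lambda)$ for every $\lambda$, with equality when $\lambda=\lambda_a$ and $X=X_{\lambda_a}$. This proves optimality and the first formula, and evaluating $Q(X_{\lambda_a})$ gives the second. As a finite maximum of nondecreasing affine functions, $f$ is convex and nondecreasing, and hence continuous on $(0,\infty)$. At zero, use $0=f(0)\leq f(a)\leq af(1)$ for $a\leq1$.
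\end{proof}

\begin{remark}\label{rem: d}
\normalfont The optimal rate does not depend on the capacity cost $d$. The coefficient of $d$ in $K_1-K_2K_3$ is $EV-\rho E\tau$, which is zero by Remark \ref{rem: finite}, and $d$ appears nowhere else in \eqref{eq: rate} or \eqref{eq: Phi}.
\end{remark}

\begin{remark}
\normalfont In the notation of \cite{JK}, $4m\Psi(\lambda)=2\lambda A(\lambda)-B(\lambda)$. Hence \eqref{eq: derivative} is their equation (30), except that $B(\lambda)$ is printed there with a plus sign. Their conclusion is unaffected.
\end{remark}

\begin{remark}
\normalfont A pure drift has to be excluded, as it is implicitly in \cite{JK}, whose formulas divide by $m$. If $m=0$, $V$ is constant and $K$ is large, then \eqref{eq: cost} is a strictly decreasing function of $EX$, and no optimal rate exists.
\end{remark}

\section{A queueing example}\label{sec: example}
Take an $M/G/1$ queue with arrival rate $1/2$ and service demands uniform on $[0,1]$. Let $\tau$ be the first arrival time and let $r=\rho+1$. Then $\rho=1/4$, $m=1/12$, $s=1$ and $H=0$, so that
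\[
K_2=\frac d4+\frac h6\,,\qquad K_3=\frac52\,,\qquad\frac{K_1-K_2K_3}{h}=\frac Kh-\frac{5}{24}\,.
\]
In addition, $\Psi(\lambda)=\lambda^4$ for $0\leq\lambda\leq\frac12$ and $\Psi(\lambda)=\frac32\lambda^2-\lambda+\frac3{16}$ for $\lambda\geq\frac12$. By Theorem \ref{thm: main}, the optimal rate is
\[
R_{\lambda_0}=\frac14+\frac{1}{1+6(\lambda_0-V/2)^+}\,.
\]
It is identically $r$ when $K/h\leq5/24$. When $5/24<K/h<73/48$, $\lambda_0$ is the positive solution of $\lambda^4+\frac52\lambda=\frac Kh-\frac5{24}$. When $K/h\geq73/48$,
\[
\lambda_0=\sqrt{\frac{2K}{3h}-\frac1{72}}-\frac12\,.
\]
Example 2 of \cite{JK} has the same input but is computed with $\rho=1$. This accounts for the dependence on $d$ reported there (compare Remark \ref{rem: d}).

\section{Optimization with partial information}\label{sec: partial}
Keep Assumptions 1--3, but require $R$ to be measurable with respect to a given $\sigma$-field $\mathcal{G}\subset\mathcal{F}_\tau$. Put
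\[
\bar V\equiv E(V|\mathcal{G})\,,\qquad\hat V\equiv\frac{E(V^2|\mathcal{G})}{\bar V}\,,\qquad\bar X\equiv\bar V\left(\frac{1}{R-\rho}-s\right).
\]
Conditioning on $\mathcal{G}$ gives
\[
EX=E\bar X\,,\qquad Q(X)=E\left[\frac{\hat V\bar X}{2}+\frac{m\bar X^2}{\bar V}\right].
\]
In \eqref{eq: rate}, \eqref{eq: Phi} and \eqref{eq: square}, replace $X$ by $\bar X$, each $V/2$ by $\hat V/2$ (also in the term $VX/2$) and each remaining $V$ by $\bar V$, leaving $K_1,K_2,K_3$ unchanged. Identity \eqref{eq: square} remains true. Since $\bar V,\hat V>0$ and $E\bar V=EV$, the proof of Theorem \ref{thm: main} applies line by line. Hence, among $\mathcal{G}$-measurable admissible rates, the a.s.\ unique optimum is
\[
R=\rho+\left[s+\frac{(\lambda_0-\hat V/2)^+}{2m}\right]^{-1},
\]
where $\lambda_0$ is the zero of the modified $\Phi$.

In Section 5 of \cite{JK}, the controller observes only the number $N$ of waiting customers, whose demands are i.i.d., independent of $N$, with mean $\delta$ and variance $\sigma^2$. For $\mathcal{G}$ generated by $N$ we have $\bar V=\delta N$ and $\hat V=\delta N+\sigma^2/\delta$, so the optimal rate is a nondecreasing function of $N$.

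\end{document}
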